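\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\title{An exact inertia bound for the alternating direction method of multipliers with a smooth or strongly convex term}
\author{Claude}
\date{Autonomous unpublished manuscript}

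\begin{document}
\maketitle

\noindent\textbf{Abstract.} We extend the convergence theorem of Bo\c{t} and Csetnek for the inertial ADMM, applied to $f+g\circ L$ in Hilbert spaces, to a parameter region that depends on the regularity of $g$. For general convex $g$ we recover the best known region, which allows inertia below $1/3$ in the unrelaxed method. If $g$ is either smooth or strongly convex, the region becomes strictly larger, whatever the penalty parameter. We give a closed-form condition that is necessary for convergence on this class of problems. It is also sufficient for inertia up to $1/2$ with arbitrary relaxation, for inertia up to $2/3$ without relaxation, and near the whole boundary of the classical region. The results carry over to finite sums of convex functions.

\section{Introduction}

Consider the convex optimization problem
\begin{equation}\label{intro}
\inf_{x\in\HH}\{f(x)+g(Lx)\},
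\end{equation}
where $f$ and $g$ are proper, convex and lower semicontinuous functions on real Hilbert spaces and $L$ is linear and continuous. The \emph{alternating direction method of multipliers} (ADMM) minimizes the augmented Lagrangian
$$f(x)+g(z)+\ip{y}{Lx-z}+\frac{\gamma}{2}\|Lx-z\|^2$$
first in $x$ and then in $z$, after which it updates the multiplier $y$. It is an instance of Douglas--Rachford splitting \cite{gabay,eb}. Starting from the inertial Douglas--Rachford scheme of \cite{bch}, Bo\c{t} and Csetnek \cite{bc} obtained an ADMM with nondecreasing inertial parameters $\alpha_k$ and relaxation parameters $\lambda_k$. Their main theorem gives weak convergence of the primal and dual iterates and convergence of the objective values. The multipliers converge strongly if $g^*$ is uniformly convex, for instance if $g$ has a Lipschitz continuous gradient.

Write $\alpha=\lim\alpha_k$ and $\lambda=\limsup\lambda_k$. The parameter condition of \cite{bc} implies
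\begin{equation}\label{classical}
\Delta:=\lambda(1-\alpha+2\alpha^2)-2(1-\alpha)^2<0,
\end{equation}
which for $\lambda=1$ is the bound $\alpha<1/3$ of Alvarez and Attouch \cite{aa}. Later work on inertial proximal, Douglas--Rachford and ADMM schemes reached the whole region \eqref{classical}, see \cite{ac,aegm,mfp}. Larger prescribed inertia has been justified under special structure and a restriction on the penalty parameter. One function is quadratic in \cite{psb}. In \cite{gosb} both are strongly convex and one is quadratic, and a modified scheme for two strongly convex functions is studied in \cite{kcsb}. For a general smooth term, \cite{az} offers a numerically supported conjecture. The results of \cite{mfp} on quasi-contractions do not apply when $g$ is only smooth or only strongly convex, since the Douglas--Rachford operator then need not be a quasi-contraction.

In this paper we determine how much inertia one of these two properties allows. Put $\sigma=\gamma\beta$ if $\nabla g$ is $\beta^{-1}$-Lipschitz continuous, or $\sigma=\beta/\gamma$ if $g$ is $\beta$-strongly convex. The condition that replaces \eqref{classical} is
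\begin{equation}\label{S}\tag{S}
\lambda<\frac{2(1+\alpha)}{1+2\alpha}\quad\mbox{and}\quad
\Delta<2\lambda\kappa\sqrt{\alpha(2-\lambda)}+\alpha(1+\alpha)\lambda^2\kappa^2,
\qquad\mbox{where }\kappa=\sqrt{\frac{\sigma}{1+\sigma}}.
\end{equation}
For every $\sigma>0$ we show that \eqref{S} is necessary for convergence on the corresponding class of problems. We show that it is sufficient for all the conclusions of \cite{bc} if $\alpha\leq1/2$, if $\lambda=1$ and $\alpha\leq2/3$, or if $\alpha$ is arbitrary and $\lambda$ is not too far beyond \eqref{classical}. No additional assumption is made on $f$. In the unrelaxed method, for example, the exact critical values of $\sigma$ for $\alpha=2/5$, $1/2$ and $2/3$ are $0.0225\ldots$, $0.1021\ldots$ and $0.2761\ldots$. Some restriction on $(\alpha,\lambda)$ is unavoidable, since \eqref{S} can fail to be sufficient when $\alpha$ is close to $1$. We do not determine the exact threshold for all remaining parameters.

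The proof uses the multipliers of O'Shea, Zames and Falb \cite{oshea,zf,wb}, which were brought to optimization in \cite{lrp}; see \cite{nlrpj} for a related analysis of ADMM. The main new ingredient is an explicit pair of multipliers that is tight on the boundary of \eqref{S}.

Section \ref{sec2} collects notation and a lemma on multipliers. In Section \ref{sec3} we prove sufficiency and necessity for the inertial Douglas--Rachford scheme. Section \ref{sec4} contains the main results, Theorems \ref{main} and \ref{mainsharp}, and Section \ref{sec5} applies them to finite sums.

\section{Preliminaries}\label{sec2}

Our reference for convex analysis and monotone operators is \cite{book}. For a real Hilbert space $\GG$, let $\Gamma(\GG)$ be the set of proper, convex and lower semicontinuous functions on $\GG$. For $\varphi\in\Gamma(\GG)$ we write $\varphi^*$ for the conjugate, $\prox_\varphi=(\id+\partial\varphi)^{-1}$ for the proximal operator and $R_\varphi=2\prox_\varphi-\id$ for its reflection, which is nonexpansive. Given $\beta\geq0$, we call $\varphi$ \emph{$\beta$-strongly convex} if $\varphi-\frac\beta2\|\cdot\|^2$ is convex. For $\beta>0$, the conjugate $\varphi^*$ has this property exactly when $\varphi$ has a $\beta^{-1}$-Lipschitz continuous gradient. The indicator function of a set $V$ is $\delta_V$, weak convergence is written $\rightharpoonup$, and $\|\cdot\|_2$ is the $\ell^2$-norm of a sequence.

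We use the following fact from \cite{aa}. If $h_k\geq0$, $0\leq\alpha_k\leq\alpha<1$ and
\begin{equation}\label{aalemma}
h_{k+1}-h_k\leq\alpha_k(h_k-h_{k-1})+\varepsilon_k
\end{equation}
with a nonnegative summable sequence $(\varepsilon_k)$, then $(h_k)$ converges.

A \emph{multiplier} is an operator on two-sided sequences of the form
$$(M\xi)_k=\eta\xi_k+\sum_{j\neq0}c_j(\xi_k-\xi_{k-j}),$$
where $\eta\geq0$, $c_j\geq0$, and only finitely many $c_j$ are nonzero. With the Fourier transform $\hat\xi=\sum_k\xi_k\zeta^{-k}$, $\zeta=\exp(i\omega)$, we identify $M$ with its symbol $\eta+\sum_jc_j(1-\zeta^{-j})$. We call $\eta$ the \emph{mass} of $M$. Since $M$ may involve future terms, finite trajectories have to be continued with care. The next lemma takes the place of the factorization argument of \cite{zf}.

\begin{lemma}\label{ext}
Let $M$ be a multiplier of mass $\eta>0$, and let $\Theta\in\Gamma(\GG)$ satisfy $\Theta\geq0=\Theta(0)$. Suppose that $\xi_k\in\partial\Theta(p_k)$ for $K\leq k\leq N$ and $p_k=\xi_k=0$ for $k<K$. Then there is an absolutely summable continuation $(p_k)_{k>N}$ such that
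$$\sum_{k\in\Z}\ip{p_k}{(M\xi)_k}\geq0$$
for every bounded continuation $(\xi_k)_{k>N}$.
\end{lemma}

\begin{proof}
Let $c=\eta+\sum_jc_j$, so that $(M^*p)_k=cp_k-\sum_jc_jp_{k+j}$, and let $\theta_k=\Theta(p_k)$ for $k\leq N$. Starting from $p_k=0$ and $\theta_k=0$ for $k>N$, repeat the substitution
$$(p_k,\theta_k)\leftarrow c^{-1}\sum_jc_j(p_{k+j},\theta_{k+j})\qquad(k>N).$$
It is a contraction in $\ell^1$ with constant $1-\eta/c$. Its limit satisfies $(M^*p)_k=0$ and $(M^*\theta)_k=0$ for $k>N$. By convexity and $\Theta(0)=0$, each substitution preserves the inequalities $\Theta(p_k)\leq\theta_k$, and by lower semicontinuity they hold in the limit. For $k\leq N$ the subgradient inequality gives
$$\ip{(M^*p)_k}{\xi_k}\geq\eta\Theta(p_k)+\sum_jc_j\big(\Theta(p_k)-\Theta(p_{k+j})\big)\geq(M^*\theta)_k.$$
For $k>N$ the first and last expressions vanish. Hence the sum in the statement is at least $\sum_k(M^*\theta)_k=\eta\sum_k\theta_k\geq0$.
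\end{proof}

\section{Inertial Douglas--Rachford splitting}\label{sec3}

Let $\varphi,\psi\in\Gamma(\GG)$, where $\varphi^*$ is $\sigma$-strongly convex for some $\sigma\geq0$, and assume that $T=R_\psi R_\varphi$ has a fixed point. Given $w_1,w_2\in\GG$, set for $k\geq2$
\begin{equation}\label{DR}
u_k=w_k+\alpha_k(w_k-w_{k-1}),\quad a_k=\prox_\varphi u_k,\quad b_k=\prox_\psi(2a_k-u_k),\quad w_{k+1}=u_k-\lambda_k(a_k-b_k).
\end{equation}
Write $d_k=w_k-w_{k-1}$ and $r_k=a_k-b_k=\frac12(u_k-Tu_k)$. The two proximal steps are equivalent to
\begin{equation}\label{pq}
p_k\in\partial\varphi(a_k),\qquad q_k\in\partial\psi(b_k),\qquad u_k=a_k+p_k,\qquad r_k=p_k+q_k.
\end{equation}

\begin{definition}\label{adm}
Let $(\alpha_k)$ be nonnegative and nondecreasing with limit $\alpha<1$. Let $(\lambda_k)$ be nonnegative and bounded, with $\liminf\lambda_k>0$ and $\lambda=\limsup\lambda_k$. These parameters are \emph{admissible for $\sigma$} if $\Delta<0$, or else if $\sigma>0$, $\lambda_k\to\lambda$, \eqref{S} holds, and one of the following is true:
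\begin{itemize}
\item[(a)] $\alpha\leq1/2$;
\item[(b)] $\lambda=1$ and $\alpha\leq2/3$;
\item[(c)] $\alpha>0$ and $\lambda<\Lambda(\alpha)$, where $\Lambda(\alpha)>\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}$ is given by Lemma \ref{check} and depends only on $\alpha$;
\item[(d)] $4/\sigma\leq\lambda\leq4/3$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thDR}
Let the parameters be admissible for $\sigma$. Then $(w_k)$ converges weakly to a fixed point of $T$. Moreover, for every fixed point $\ol u$ of $T$ and $\ol p=\ol u-\prox_\varphi\ol u$,
\begin{equation}\label{sum}
\sum_{k\geq2}\big(\|d_k\|^2+\|r_k\|^2+\sigma\|p_k-\ol p\|^2\big)<+\infty.
\end{equation}
\end{theorem}

The proof needs three lemmas. The first reduces \eqref{sum} to the positivity of a quadratic form, the second constructs the multipliers, and the third verifies the inequalities that the construction requires.

For $\zeta=\exp(i\omega)$ put
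$$s=1-\cos\omega,\qquad n=|\zeta-\alpha|^2=(1-\alpha)^2+2\alpha s,\qquad G=\frac{\lambda((1+\alpha)\zeta-\alpha)}{(\zeta-1)(\zeta-\alpha)},\qquad H=1+G.$$
Note that $\sin^2\omega=s(2-s)$. From $H=1-\lambda+\lambda/\big((1-\zeta^{-1})(1-\alpha\zeta^{-1})\big)$ we get
\begin{equation}\label{H}
\re H=1-\frac\lambda2-\frac{\lambda\alpha(1+\alpha)}{2n}=\frac{2\alpha(2-\lambda)s-\Delta}{2n},\qquad
\im H=-\frac{\lambda(1-\alpha+2\alpha s)\sin\omega}{2sn}.
\end{equation}
To two multipliers $M_1,M_2$ of equal mass we attach the Hermitian form on $\C^2$
\begin{equation}\label{Q}
Q_\omega(r,p)=\re\big[M_1(Gr+(1+\sigma)p)\ol p+M_2(Hr+p)(\ol r-\ol p)\big]=A|r|^2+B|p|^2+\re(Cr\ol p).
\end{equation}
In this formula the bar denotes complex conjugation, and
$$A=\re(M_2H),\qquad B=(1+\sigma)\re M_1-\re M_2,\qquad C=(M_1-M_2)G-2i\im M_2.$$
These coefficients extend continuously to $\omega=0$, by \eqref{H} and the equality of the masses. We call $(M_1,M_2)$ a \emph{certificate} if the common mass is positive and $Q_\omega$ is positive definite for every $\omega$.

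\begin{lemma}\label{crit}
Let $(\alpha_k)$ and $(\lambda_k)$ be as in the first two sentences of Definition \ref{adm}. Then \eqref{sum} holds if $\Delta<0$, and also if $\lambda_k\to\lambda$ and a certificate exists.
\end{lemma}

\begin{proof}
Let $\ol a=\prox_\varphi\ol u$, so that $\ol p\in\partial\varphi(\ol a)$ and $-\ol p\in\partial\psi(\ol a)$. Subtract $\ol u$ from $u_k,w_k$, subtract $\ol a$ from $a_k,b_k$, and replace $p_k,q_k$ by $p_k-\ol p,q_k+\ol p$. This preserves the linear relations in \eqref{DR} and \eqref{pq}. In the new variables $a_k-\sigma p_k\in\partial\Theta_1(p_k)$ and $b_k\in\partial\Theta_2(q_k)$, where
$$\Theta_1(p)=\varphi^*(\ol p+p)-\varphi^*(\ol p)-\ip{\ol a}{p}-\frac\sigma2\|p\|^2,\qquad
\Theta_2(q)=\psi^*(q-\ol p)-\psi^*(-\ol p)-\ip{\ol a}{q}.$$
Both functions satisfy the assumptions of Lemma \ref{ext}. In particular,
\begin{equation}\label{Sk}
S_k:=\ip{p_k}{a_k-\sigma p_k}+\ip{q_k}{b_k}=\ip{r_k}{u_k}-\|r_k\|^2-\sigma\|p_k\|^2\geq0.
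\end{equation}
With $h_k=\|w_k\|^2$, the linear relations give
\begin{equation}\label{energy}
2\lambda_k\ip{r_k}{u_k}=(1+\alpha_k)h_k-\alpha_kh_{k-1}-h_{k+1}+\alpha_k(1+\alpha_k)\|d_k\|^2+\lambda_k^2\|r_k\|^2.
\end{equation}

\emph{Step 1: continuing a finite trajectory.} Take $M_1=M_2=1$ if $\Delta<0$, and the certificate otherwise. Let $\eta$ be the common mass. Fix a large $K$ and any $N>K$, and keep the iterations $K,\ldots,N$. For $k<K$ replace $u_k,a_k,b_k,p_k,q_k,r_k,d_k$ by $0$. For $k>N$ continue $p$ and $q$ by Lemma \ref{ext}, applied to $(M_1,\Theta_1)$ and $(M_2,\Theta_2)$ respectively. For these $k$ replace $\lambda_k$ by $\lambda'=\inf_{j\geq K}\lambda_j>0$, and define
$$r_k=p_k+q_k,\quad u_k=w_k+\alpha_kd_k,\quad w_{k+1}=u_k-\lambda_kr_k,\quad a_k=u_k-p_k,\quad b_k=a_k-r_k.$$
Since $d_{k+1}=\alpha_kd_k-\lambda_kr_k$ for $k\geq K$ and $r\in\ell^1$, we have $d\in\ell^1$. Thus the continued sequence $(w_k)$ converges, and $a$ and $b$ are bounded. The identities in \eqref{Sk} and \eqref{energy} hold for all $k\geq K$.

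We have $S_k\geq0$ and $\lambda_k\geq\lambda'$ for $K\leq k\leq N$, while $\lambda_k=\lambda'$ for $k>N$. With $M_i^0=M_i-\eta$, Lemma \ref{ext} therefore yields
\begin{equation}\label{iqc}
0\leq\frac{\eta}{\lambda'}\sum_{k\geq K}\lambda_kS_k+\sum_k\ip{p_k}{(M_1^0(u-(1+\sigma)p))_k}+\sum_k\ip{r_k-p_k}{(M_2^0(u-p-r))_k}.
\end{equation}
Put $E_k=h_k-\alpha_kh_{k-1}$. As $(\alpha_k)$ is nondecreasing, the first three terms on the right of \eqref{energy} add up to at most $E_k-E_{k+1}$. Also $E_K\leq h_K$ and $\lim E_k\geq0$. Consequently
\begin{equation}\label{tel}
2\sum_{k\geq K}\lambda_kS_k\leq h_K+\alpha(1+\alpha)\|d\|_2^2-\sum_{k\geq K}\lambda_k(2-\lambda_k)\|r_k\|^2-2\sigma\sum_{k\geq K}\lambda_k\|p_k\|^2.
\end{equation}
The recursion for $d$ gives
\begin{equation}\label{dr}
(1-\alpha)\|d\|_2\leq\|d_K\|+\|(\lambda_kr_k)\|_2.
\end{equation}

\emph{Step 2: the case $\Delta<0$.} For large $K$ we have $\inf_{k\geq K}(2/\lambda_k-1)>\alpha(1+\alpha)/(1-\alpha)^2$. Since $M_1^0=M_2^0=0$, relations \eqref{iqc}--\eqref{dr} bound $\|(\lambda_kr_k)\|_2$, $\|d\|_2$ and $\sigma\|p\|_2^2$ independently of $N$. Letting $N\to\infty$ gives \eqref{sum}.

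\emph{Step 3: the case of a certificate.} Put $X^2=\|r\|_2^2+\|p\|_2^2$ and $D=\|w_K\|+\|w_{K-1}\|$. Let $\tau$ be the supremum of $|\alpha_k-\alpha|$ and $|\lambda_k-\lambda|$ over $k\geq K$ for the original parameters. It also bounds $|\lambda'-\lambda|$, and we may assume $\tau\leq\lambda/2$. The constants $C_1,C_2$ below do not depend on $K$ or $N$.

The last two sums in \eqref{iqc} involve $u$ only through finitely many shifts of $g_k=u_k-u_{k-1}$. Here $g_K=u_K$, and $g_k=\alpha_kd_k-\lambda_{k-1}r_{k-1}$ for $k>K$. Define the constant-parameter analogues of $d$ and $g$ by
$$d_k^\circ=0\quad(k\leq K),\qquad d_{k+1}^\circ=\alpha d_k^\circ-\lambda r_k,\qquad g_k^\circ=\alpha d_k^\circ-\lambda r_{k-1}.$$
Then $\|d^\circ\|_2\leq\lambda X/(1-\alpha)$, and subtracting the recursions gives
$$\|d-d^\circ\|_2+\|g-g^\circ\|_2\leq C_1(D+\tau X).$$
Insert \eqref{tel} into \eqref{iqc}, drop $h_K$, and replace $d,g,\lambda_k,\lambda'$ by $d^\circ,g^\circ,\lambda,\lambda$. The last two operations change the value by at most $C_2(D^2+DX+\tau X^2)$.

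We have $\widehat{d^\circ}=-\lambda\hat r/(\zeta-\alpha)$ and $\widehat{g^\circ}=-(1-\zeta^{-1})G\hat r$, so the sequence replacing $M_i^0u$ has transform $-M_i^0G\hat r$. By \eqref{H} and Parseval's identity, the resulting expression equals
$$-\frac1{2\pi}\int_{-\pi}^{\pi}Q_\omega(\hat r,\hat p)\,d\omega,$$
where $Q_\omega$ is summed over the coordinates in an orthonormal basis of $\GG$. By compactness, the eigenvalues of $Q_\omega$ have a lower bound $c>0$. Hence
$$cX^2\leq C_2(D^2+DX+\tau X^2).$$
Choose $K$ with $C_2\tau<c/2$. Then $X$ is bounded independently of $N$, and \eqref{sum} follows with the help of \eqref{dr}.
\end{proof}

We turn to the construction of certificates. Suppose that
\begin{equation}\label{strip}
\Delta>0\quad\mbox{and}\quad\lambda<\frac{2(1+\alpha)}{1+2\alpha}.
\end{equation}
Then $\alpha>0$, $\lambda<2$, and $e:=\Delta/(2\alpha(2-\lambda))$ lies in $(0,2)$. Let $s_0$ be the positive solution of
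$$e=2s_0+2\alpha(1+\alpha)s_0^2.$$
The inequality $e<2$ means $s_0<1/(1+\alpha)$. Define the positive numbers $\varrho,\mu,m,\kappa_0$ by
$$\varrho=\frac{\lambda}{2-\lambda},\qquad\mu=\frac{1-\alpha}{2\alpha},\qquad m=\mu+s_0,\qquad
\kappa_0^2=\frac{4\alpha(2-\lambda)s_0^2}{\lambda^2}=\frac{2\alpha(1+\varrho)s_0^2}{\varrho^2}.$$
The second inequality in \eqref{S} becomes an equality at $\kappa=\kappa_0$. Thus, under \eqref{strip}, condition \eqref{S} says that $\kappa>\kappa_0$. The definitions also give
\begin{equation}\label{ids}
2(e+\mu)=(1+\alpha)\varrho+1-\alpha,\qquad\mu(e+\mu)=m^2-\alpha^2s_0^2.
\end{equation}

\begin{lemma}\label{cert}
Assume \eqref{strip} and \eqref{S}, and put $J=s_0^2(e+\mu-\alpha^2)/\varrho$. Suppose that some $F>0$ satisfies
\begin{gather}
F+\kappa_0^2(2m^2+\alpha\mu)+\alpha^2s_0^2/\varrho\leq m^2,\label{c1}\\
\max\big\{|J|,\ |J-\kappa_0^2(m^2+\alpha\mu+\alpha s_0^2)|\big\}\leq2F(1-s_0),\label{c2}\\
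F\big(2\mu(e+\mu)-eF\big)>(1-\kappa_0^2)\alpha^2s_0^2.\label{c3}
\end{gather}
Then there are multipliers of equal positive mass such that $Q_\omega\geq0$, and such that $Q_\omega(r,p)=0$ with $(r,p)\neq0$ forces $s=s_0$ and $p=0$.
\end{lemma}

\begin{proof}
Take
\begin{align*}
M_2&=F(s-s_0)^2+m^2s(2-s)+i\sin\omega\,\frac{s_0^2}{\varrho}(e+\mu-\alpha^2s),\\
M_1&=M_2-\kappa_0^2\Big[m^2s(2-s)+i\sin\omega\,\big(\alpha s_0^2+(m^2+\alpha\mu)s\big)\Big].
\end{align*}
We first check that these are multipliers. We have $(s-s_0)^2=s_0^2+2(1-s_0)s-s(2-s)$. So a function $F(s-s_0)^2+bs(2-s)+i\sin\omega\,I(s)$, with $I$ affine, equals $Fs_0^2+\sum_{0<|j|\leq2}c_j(1-\zeta^{-j})$, where
$$c_1+c_{-1}=2F(1-s_0),\quad c_1-c_{-1}=I(1),\quad2(c_2+c_{-2})=b-F,\quad2(c_2-c_{-2})=-I'.$$
The $c_j$ are nonnegative when $|I(1)|\leq2F(1-s_0)$ and $|I'|\leq b-F$. For both $M_1$ and $M_2$ this follows from \eqref{c2} and \eqref{c1}. The common mass is $Fs_0^2$.

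Next we compute $A,B,C$ with $\sigma$ replaced by $\sigma_0=\kappa_0^2/(1-\kappa_0^2)<\sigma$. Clearly
$$B=\sigma_0F(s-s_0)^2.$$
By \eqref{H}, for real $R$ and $I$,
$$\re\big[(R+iI\sin\omega)H\big]=\frac{\alpha(2-\lambda)}{n}\big[R(s-e)+\varrho I(2-s)(s+\mu)\big].$$
Comparing coefficients, with \eqref{ids} and $1-\alpha^2=2\alpha(1+\alpha)\mu$, gives
$$m^2s(s-e)+s_0^2(s+\mu)(e+\mu-\alpha^2s)=\mu(e+\mu)(s-s_0)^2.$$
Therefore
$$A=\frac{\alpha(2-\lambda)}{n}(s-s_0)^2\big[F(s-e)+\mu(e+\mu)(2-s)\big].$$

For $C$, let $t=\zeta-1$. Then $M_1-M_2=-i\kappa_0^2\sin\omega\,\big(\alpha(s_0^2+\mu s)-m^2t\big)$, and
$$1+\alpha-\alpha\zeta^{-1}=1+\alpha t+2\alpha s,\quad t(1+\alpha-\alpha\zeta^{-1})=t-2\alpha s,\quad t(1-\alpha\zeta^{-1})=2\alpha(\mu t-s).$$
Since $\lambda\kappa_0^2=4\alpha s_0^2/\varrho$, we obtain $C=-4i\alpha s_0^2W\sin\omega\big/\big(\varrho\,t(1-\alpha\zeta^{-1})\big)$, where
$$W=\alpha(1+\alpha t+2\alpha s)(s_0^2+\mu s)-m^2(t-2\alpha s)+(\mu t-s)(e+\mu-\alpha^2s).$$
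The terms containing $t$ cancel by \eqref{ids}. Among the others, the constant term is $\alpha s_0^2$, the coefficient of $s^2$ is $\alpha^2(2\mu+1)=\alpha$, and the coefficient of $s$ is $\alpha\mu+2\alpha^2s_0^2+2\alpha m^2-e-\mu=-2\alpha s_0$. So $W=\alpha(s-s_0)^2$, and
$$|C|^2=\frac{8\alpha^4s_0^4}{\varrho^2n}(s-s_0)^4(2-s).$$

Using $\alpha(2-\lambda)\kappa_0^2=4\alpha^2s_0^2/\varrho^2$, we arrive at
$$4AB-|C|^2=\frac{2\alpha(2-\lambda)\sigma_0(s-s_0)^4}{n}\Big\{2F\big[F(s-e)+\mu(e+\mu)(2-s)\big]-(1-\kappa_0^2)\alpha^2s_0^2(2-s)\Big\}.$$
The expression in braces is affine in $s$. It is positive at $s=0$ by \eqref{c3}, and at $s=2$ because $e<2$. The form for $\sigma_0$ is thus positive definite when $s\neq s_0$, and zero when $s=s_0$. Passing from $\sigma_0$ to $\sigma$ adds $(\sigma-\sigma_0)(\re M_1)|p|^2$, and $\re M_1\geq Fs_0^2>0$.
\end{proof}

\begin{lemma}\label{check}
Under \eqref{strip}, conditions \eqref{c1}--\eqref{c3} can be satisfied if $\alpha\leq1/2$, and if $\lambda=1$ and $\alpha\leq2/3$. For every $\alpha\in(0,1)$ there is $\Lambda(\alpha)>\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}$ such that they can be satisfied whenever \eqref{strip} holds and $\lambda<\Lambda(\alpha)$.
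\end{lemma}

\begin{proof}
\emph{The case $\alpha\leq1/2$.} Put $\alpha'=1-\alpha$. Then $\alpha'\geq1/2$ and $\mu\geq1/2$. We choose $F=\mu m$ and write
$$y=2\alpha s_0,\qquad X=2\alpha m=\alpha'+y,\qquad Y=\alpha(1+\alpha)\varrho=\alpha'^2+2y+(1+\alpha)y^2=X^2+2\alpha y+\alpha y^2.$$
Condition \eqref{c1} reads
\begin{equation}\label{c1b}
\kappa_0^2(2m^2+\alpha\mu)+\alpha^2s_0^2/\varrho\leq s_0m.
\end{equation}
Multiply by $2\alpha Y/s_0$ and use $Y-(1+\alpha)yX=\alpha'^2+(1+\alpha^2)y$. This gives the equivalent inequality
$$\alpha^2(1+\alpha)y+\alpha(1+\alpha)^2\,\frac{y(X^2+\alpha^2\alpha')}{Y}\leq(\alpha'+y)\big(\alpha'^2+(1+\alpha^2)y\big).$$
We have $y(X^2+\alpha^2\alpha'-Y)\leq y(\alpha^2\alpha'-2\alpha y)\leq\alpha^3\alpha'^2/8\leq Y/64$, so the left side is at most $\frac32y+\frac9{512}$. Since $\alpha'(1+\alpha^2)\geq5/8$, the right side is at least $\frac18+\frac78y+y^2$. These bounds differ by $(y-\frac5{16})^2+\frac5{512}>0$, which proves \eqref{c1}.

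For \eqref{c2}, observe that $1-s_0>\alpha s_0$ and \eqref{ids} imply
\begin{equation}\label{aux}
2F(1-s_0)\geq\alpha'ms_0,\qquad J\geq s_0^2/2.
\end{equation}
From $Y\geq(2+2\alpha')y\geq3y$ we get $\varrho\geq4s_0$. Moreover $(3\alpha-1)s_0\leq1/3$, so $2\alpha'\mu-(3\alpha-1)s_0\geq\alpha'-\frac13\geq\alpha'/3$. It follows that
$$2\alpha'm\varrho-2s_0(e+\mu)=\varrho\big(2\alpha'\mu-(3\alpha-1)s_0\big)-\alpha's_0>0,$$
and hence $0<J\leq\alpha'ms_0\leq2F(1-s_0)$.

Next, $\alpha\mu+3\alpha s_0^2\leq m^2$, so \eqref{c1b} gives
$$\kappa_0^2(m^2+\alpha\mu+\alpha s_0^2)\leq\tfrac23\kappa_0^2(2m^2+\alpha\mu)\leq\tfrac23s_0m.$$
It remains to show $\frac23s_0m\leq J+2F(1-s_0)$. If $s_0\leq1/2$, then $2F(1-s_0)\geq\mu m\geq s_0m$. If $\alpha'\geq2/3$, the first inequality in \eqref{aux} suffices. Otherwise $\mu<1<2s_0$, so $m<3s_0$, and \eqref{aux} yields $J+2F(1-s_0)\geq(\frac16+\frac12)s_0m$. This proves \eqref{c2}.

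Finally, the left side of \eqref{c3} is $\mu^2m\big((2-e)\mu+e(2-s_0)\big)\geq\mu^2m>s_0/4\geq\alpha^2s_0^2$.

\emph{The case $\lambda=1$, $1/2\leq\alpha\leq2/3$.} Here $\varrho=1$, $e=1-\mu$, $\kappa_0^2=4\alpha s_0^2$, $m^2=\mu+\alpha^2s_0^2$ and $\mu\geq1/4$. The function $\mu+\frac8{49}\alpha(1+\alpha)$ decreases on this interval and exceeds $3/7$ at $\alpha=2/3$. The equation for $s_0$ therefore gives $s_0<2/7$, so $s_0^2<1/12$. We choose $F=s_0^2$. Condition \eqref{c1} becomes
$$s_0^2(5-2\alpha-2\alpha^2+8\alpha^3s_0^2)\leq\mu.$$
It holds because $8\alpha^3s_0^2<1/5$, while $12\mu+2\alpha+2\alpha^2$ decreases to $47/9>26/5$. The two numbers on the left of \eqref{c2} are $(1-\alpha^2)s_0^2$ and $\big(1-\alpha^2+4\alpha^2(1+\alpha)s_0^2\big)s_0^2$. Both are at most $s_0^2\leq2F(1-s_0)$. Condition \eqref{c3} becomes $2\mu-\alpha^2>(1-\mu-4\alpha^3)s_0^2$, where the left side is at least $1/18$ and the right side is at most $1/48$.

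\emph{Arbitrary $\alpha\in(0,1)$.} Choose $F=\mu^2/2$. As $\lambda$ decreases to $\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}$, the number $\varrho$ has a positive limit and $e,s_0,\kappa_0,J$ tend to $0$. In the limit all three conditions hold strictly, so $\Lambda(\alpha)$ exists by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thDR}]
We first prove \eqref{sum}. By Lemma \ref{crit} it suffices to find a certificate when $\Delta\geq0$. The form \eqref{Q} is real-linear in $(M_1,M_2)$. We shall also use a consequence of compactness: if $Q^0\geq0$, and $Q^1$ is positive at every $(\omega,r,p)$ with $(r,p)\neq0$ at which $Q^0$ vanishes, then $Q^0+\varepsilon Q^1$ is positive definite for all $\omega$ once $\varepsilon>0$ is small.

The pair $(1,1)$ has the form $Q'=(\re H)|r|^2+\sigma|p|^2$. The pair $(1-\zeta^{-1},1-\zeta^{-1})$ has a form $Q''$ with coefficients
$$A''=\frac\lambda2+(1-\lambda)s+\frac{\lambda(1-\alpha^2)}{2n},\qquad B''=\sigma s,\qquad|C''|^2=4s(2-s).$$
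Since $\lambda<2$, we have $A''>0$ for $0\leq s\leq1$.

If $\Delta=0$, then $Q'\geq0$ by \eqref{H}, and its nontrivial zeros have $s=0$ and $p=0$. We use $Q'+\varepsilon Q''$. If $\Delta>0$ and (a), (b) or (c) holds, we add $\varepsilon Q''$ to the form supplied by Lemmas \ref{cert} and \ref{check}, recalling that $s_0<1$. In case (d), the inequality $\sigma(\lambda/2+(1-\lambda)s)\geq2-s$ holds at $s=0$ and $s=2$, so $\sigma A''>2-s$ on $[0,2]$. Then $Q''\geq0$, its nontrivial zeros have $s=0$ and $r=0$, and we use $Q''+\varepsilon Q'$. The mass is positive in each case, and \eqref{sum} follows.

For every fixed point $\ol u$, relations \eqref{Sk} and \eqref{energy} show that $h_k=\|w_k-\ol u\|^2$ satisfies \eqref{aalemma} with $\varepsilon_k=2\|d_k\|^2+\lambda_k^2\|r_k\|^2$. Hence $(h_k)$ converges. As $u_k-w_k\to0$ and $u_k-Tu_k\to0$, the demiclosedness principle shows that every weak cluster point of $(w_k)$ is a fixed point of $T$. Opial's lemma completes the proof.
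\end{proof}

For necessity we use a quadratic function and a line in the plane. Such a pair also appears in \cite{lh}, where it bounds the step sizes for a last-iterate estimate.

\begin{theorem}\label{sharp}
Let $\sigma>0$, $\alpha\in[0,1)$ and $\lambda>0$ violate \eqref{S}. Then there are $\varphi,\psi\in\Gamma(\R^2)$, with $\varphi^*$ being $\sigma$-strongly convex and $T0=0$, and a starting point $w_1=w_2$, such that \eqref{DR} with $\alpha_k=\alpha$ and $\lambda_k=\lambda$ does not converge.
\end{theorem}

\begin{proof}
In our examples $T$ is linear. Let $v\in\C^2$ be an eigenvector of $\frac12(\id-T)$ with eigenvalue $\theta\neq0$. The complexified iteration started at $w_1=w_2=v$ gives $w_k=c_kv$, where $(c_k)$ obeys the linear recursion with characteristic polynomial
$$\chi(X)=(X-1)(X-\alpha)+\lambda\theta\big((1+\alpha)X-\alpha\big).$$
Its roots $\zeta,\zeta'$ differ from $1$, and $c_{k+1}-\zeta'c_k=\zeta^{k-1}(1-\zeta')$. If $|\zeta|\geq1$, then $(c_k)$ diverges, and so does the real iteration started at $\re v$ or at $\im v$.

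If $\lambda\geq\frac{2(1+\alpha)}{1+2\alpha}$, take $\varphi=0$ and $\psi=\delta_{\{0\}}$. Then $\theta=1$ and $\chi(-1)\leq0$, so $\chi$ has a root in $(-\infty,-1]$.

Otherwise \eqref{strip} holds and $\kappa\leq\kappa_0$. Choose $\zeta$ on the unit circle with $s=s_0$, and let $\nu=1+2/G(\zeta)$. From \eqref{H} and $|G|^2=\lambda^2(1+2\alpha(1+\alpha)s)/(2sn)$ we get
\begin{equation}\label{nu}
|\nu|^2=1+\frac{4\re H}{|G|^2}=1-2\kappa_0^2.
\end{equation}
Thus $\kappa_0^2\leq1/2$, and $\sigma_0=\kappa_0^2/(1-\kappa_0^2)\geq\sigma$. Let $\varphi(x_1,x_2)=x_2^2/(2\sigma_0)$. Then $\varphi^*$ is $\sigma_0$-strongly convex and $R_\varphi=\operatorname{diag}(1,-|\nu|^2)$. Let $\psi$ be the indicator function of the line through $0$ at angle $\vartheta$ to the first axis, where $\cos2\vartheta=2\re\nu/(1+|\nu|^2)$. The matrix $T$ has trace $2\re\nu$ and determinant $|\nu|^2$, so $\nu$ is an eigenvalue. The corresponding $\theta$ is $-1/G(\zeta)$, and $\chi(\zeta)=0$.
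\end{proof}

\begin{remark}\label{notall}
Condition \eqref{S} is not sufficient for all $(\alpha,\lambda)$. By \eqref{nu}, it holds whenever $\sigma>1$ and $\lambda\leq4/3$. We now construct, for any $\sigma>0$, a nonconvergent trajectory with $\alpha<1$ and $\lambda<1$. The idea of interpolating a rotating orbit is borrowed from \cite{gtd}.

On $\C^2\cong\R^4$ let $U_t=\operatorname{diag}(\exp(it),\exp(2it))$. For $p,\xi\in\C^2$ put $c_j=p_j\ol{\xi_j}$, $j=1,2$, and suppose that
\begin{equation}\label{rot}
\im c_1+2\im c_2=0,\qquad\re c_1>|\im c_1|,\qquad\re c_2>0.
\end{equation}
Then
$$\ip{p-U_tp}{\xi}=(1-\cos t)(\re c_1+\im c_1\sin t)+(1-\cos2t)\re c_2\geq0.$$
So $\Theta_\xi=\max_t\ip{U_t\xi}{\cdot}$ satisfies $U_t\xi\in\partial\Theta_\xi(U_tp)$ for all $t$. Also $\Theta_\xi\geq0$, since $U_t\xi$ has mean zero.

Take $\omega=6\lambda$, $u=(1,1)$, $r_j=-1/G(\exp(ij\omega))$ and $p=(18\lambda-2iy,18\lambda+iy)$ with $y\in\R$. Set $q=r-p$, $a=u-p$ and $b=a-r$. For the pair $(p,a-\sigma p)$ we have $c_j=p_j-(1+\sigma)|p_j|^2$, so the equality in \eqref{rot} holds. For $(q,b)$ we have $c_j=q_j-|r_j|^2+|p_j|^2+2i\im(p_j\ol{r_j})$. Here the equality holds if we define $y$ by
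$$(1-36\lambda)\im(r_1+2r_2)+4y\re(r_2-r_1)=0.$$
For $\alpha=1$ and $\lambda\downarrow0$ one finds $\re r_j\sim36j^2\lambda$, $\im r_j\sim-216j^3\lambda^2$ and $y\sim17\lambda/2$. The two vectors $c/\lambda$ tend to $(18-17i,18+\frac{17}2i)$ and $(18+17i,126-\frac{17}2i)$. By continuity, \eqref{rot} holds for both pairs if we fix a small $\lambda$ and then take $\alpha<1$ close to $1$.

Define $\varphi^*=\Theta_{a-\sigma p}+\frac\sigma2\|\cdot\|^2$ and $\psi^*=\Theta_b$. Then $T0=0$. The nonconvergent sequence $w_k=U_{k\omega}\big((1+\alpha)\id-\alpha U_{-\omega}\big)^{-1}u$ solves \eqref{DR}.
\end{remark}

\section{Inertial ADMM}\label{sec4}

We return to \eqref{intro}, which we treat together with its dual.

\begin{problem}\label{pb}
Let $\HH,\GG$ be real Hilbert spaces, $f\in\Gamma(\HH)$ and $g\in\Gamma(\GG)$. Let $L:\HH\to\GG$ be linear and continuous, with $\|Lx\|\geq\theta\|x\|$ for some $\theta>0$ and all $x\in\HH$. Consider
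$$(P)\quad\inf_{x\in\HH}\{f(x)+g(Lx)\},\qquad\qquad(D)\quad\sup_{v\in\GG}\{-f^*(-L^*v)-g^*(v)\},$$
with optimal values $v(P)$ and $v(D)$. We assume that the optimality conditions
\begin{equation}\label{kkt}
-L^*v\in\partial f(x),\qquad v\in\partial g(Lx)
\end{equation}
have a solution.
\end{problem}

The assumption on $L$ is hypothesis $(H)$ of \cite{bc}. The system \eqref{kkt} is solvable under the other hypotheses made there, namely that $(P)$ has a solution and the Attouch--Br\'ezis condition holds. Each solution of \eqref{kkt} consists of optimal solutions to $(P)$ and $(D)$, and $v(P)=v(D)$. The following is the algorithm of \cite{bc}, written with the auxiliary variable $w^k=y^k+\gamma z^k$.

\begin{algorithm}\label{alg}
Choose $y^0,y^1,z^0,z^1\in\GG$, $\gamma>0$ and nonnegative sequences $(\alpha_k)_{k\geq1}$, $(\lambda_k)_{k\geq1}$. Put $w^k=y^k+\gamma z^k$ for $k=0,1$. For $k\geq1$ set
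\begin{align*}
x^{k+1}&=\argmin_{x\in\HH}\Big\{f(x)+\ip{y^k-\alpha_k(w^k-w^{k-1})}{Lx}+\frac\gamma2\|Lx-z^k\|^2\Big\},\\
w^{k+1}&=w^k+\gamma\lambda_k(Lx^{k+1}-z^k)+(1-\lambda_k)\alpha_k(w^k-w^{k-1}),\\
\ol z^{k+1}&=\gamma^{-1}\alpha_{k+1}(w^{k+1}-w^k),\\
z^{k+1}&=\prox_{g/\gamma}\big(\gamma^{-1}w^{k+1}+\ol z^{k+1}\big)-\ol z^{k+1},\\
y^{k+1}&=w^{k+1}-\gamma z^{k+1}.
\end{align*}
\end{algorithm}

The first subproblem is strongly convex, so the iterates are well defined. For $k\geq2$ we write
$$\tilde z^k=z^k+\ol z^k,\qquad v^k=y^k+\gamma(Lx^{k+1}-\tilde z^k).$$
The regularity of $g$ enters through a number $\beta\geq0$, in one of two ways:
\begin{itemize}
\item[(R1)] $g^*$ is $\beta$-strongly convex, and $\sigma=\gamma\beta$;
\item[(R2)] $g$ is $\beta$-strongly convex, and $\sigma=\beta/\gamma$.
\end{itemize}
Every $g\in\Gamma(\GG)$ satisfies both with $\beta=0$. Our main result is the following.

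\begin{theorem}\label{main}
In Problem \ref{pb} assume (R1) or (R2), and run Algorithm \ref{alg} with parameters that are admissible for $\sigma$ in the sense of Definition \ref{adm}. Then there is a solution $(\ol x,\ol v)$ of \eqref{kkt} such that:
\begin{itemize}
\item[(i)] $x^k\rightharpoonup\ol x$;
\item[(ii)] $\sum_k\|\ol z^k\|^2<+\infty$;
\item[(iii)] $z^k\rightharpoonup L\ol x$;
\item[(iv)] $\sum_k\|Lx^{k+1}-z^k\|^2<+\infty$;
\item[(v)] $y^k\rightharpoonup\ol v$ and $v^k\rightharpoonup\ol v$;
\item[(vi)] if $g^*$ is uniformly convex, then $(y^k)$ converges strongly to $\ol v$, the unique solution of $(D)$;
\item[(vii)] $f(x^{k+1})+g(\tilde z^k)$ and $-f^*(-L^*v^k)-g^*(y^k)$ both converge to $v(P)=v(D)$;
\item[(viii)] if $\beta>0$, then $\sum_k\|y^k-\ol v\|^2<+\infty$ under (R1), and $\sum_k\|x^k-\ol x\|^2<+\infty$ under (R2).
\end{itemize}
\end{theorem}

\begin{remark}
The case $\beta=0$ contains the main theorem of \cite{bc}. There $\alpha$ is an upper bound for the $\alpha_k$, and the relaxation parameters satisfy
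$$\frac2{\lambda_k}-1\geq\frac{b(\delta+\alpha)}{\delta-\alpha b}\qquad(k\geq2)$$
for some positive constants $b>\alpha(1+\alpha+\delta)$ and $\delta>\alpha b$. The right side increases with $b$. With $t=(1-\alpha)\delta-\alpha^2>0$, it therefore exceeds
$$\frac{\alpha(t+1)(t+\alpha)}{(1+\alpha)(1-\alpha)^2t}\geq\frac{\alpha(1+\alpha)}{(1-\alpha)^2},$$
where we used $(t+1)(t+\alpha)\geq(1+\sqrt\alpha)^2t$. The last fraction increases with $\alpha$, so $\Delta<0$. The condition imposed in \cite{bc} on the first parameters is not needed here.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
The passage from Douglas--Rachford splitting to ADMM follows the pattern of \cite{bc}. For $k\geq2$, the definitions and the optimality conditions of the subproblems give
\begin{gather}
y^k\in\partial g(\tilde z^k),\qquad-L^*v^k\in\partial f(x^{k+1}),\label{inc}\\
y^k+\gamma\tilde z^k=w^k+\alpha_k(w^k-w^{k-1}),\qquad w^{k+1}=y^k+\gamma\tilde z^k-\lambda_k(y^k-v^k).\label{lin}
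\end{gather}
The function $h=f^*\circ(-L^*)$ belongs to $\Gamma(\GG)$, and \eqref{inc} implies $-Lx^{k+1}\in\partial h(v^k)$. Hence \eqref{DR} and \eqref{pq} hold with either of the following identifications:
$$\begin{array}{c|cc|ccccc}
&\varphi&\psi&w_k&a_k&p_k&b_k&q_k\\\hline
\mbox{(R1)}&g/\gamma&h^*(-\,\cdot)/\gamma&w^k/\gamma&\tilde z^k&y^k/\gamma&Lx^{k+1}&-v^k/\gamma\\
\mbox{(R2)}&\gamma g^*&\gamma h&w^k&y^k&\gamma\tilde z^k&v^k&-\gamma Lx^{k+1}
\end{array}$$
In each row $\varphi^*$ is $\sigma$-strongly convex. A solution $(x,v)$ of \eqref{kkt} gives the fixed point $Lx+v/\gamma$ of $T$ in the first row, and $v+\gamma Lx$ in the second. By Theorem \ref{thDR}, $(w^k)$ converges weakly to some $\ol w$, and
\begin{equation}\label{l2}
(w^k-w^{k-1}),\quad(y^k-v^k),\quad(Lx^{k+1}-\tilde z^k)\quad\mbox{are square summable.}
\end{equation}
This proves (ii) and (iv).

Proximal operators are nonexpansive, so $(\tilde z^k)$ and $(y^k)$ are bounded. By \eqref{l2} and the assumption on $L$, so is $(x^k)$. The operator
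$$(x,v)\mapsto(\partial f(x)+L^*v)\times(\partial g^*(v)-Lx)$$
is maximally monotone, being the sum of a subdifferential and a continuous skew linear operator. Its value at $(x^{k+1},y^k)$ contains $(L^*(y^k-v^k),\tilde z^k-Lx^{k+1})$, which tends strongly to zero. Therefore every weak cluster point $(\ol x,\ol v)$ of $(x^{k+1},y^k)$ solves \eqref{kkt}. By \eqref{lin} it also satisfies $\ol v+\gamma L\ol x=\ol w$, whence $L\ol x=\prox_{g/\gamma}(\ol w/\gamma)$. Since $L$ is injective, the cluster point is unique. This proves (i), (iii) and (v). Statement (viii) follows from the last term in \eqref{sum}; under (R2) we also use \eqref{l2} and the assumption on $L$.

By monotonicity, the numbers $\ip{y^k-\ol v}{\tilde z^k-L\ol x}$ and $\ip{\ol v-v^k}{Lx^{k+1}-L\ol x}$ are nonnegative. Their sum tends to zero by \eqref{l2}, hence so does each of them. If $g^*$ is uniformly convex, then $\partial g^*$ is uniformly monotone, and $y^k\to\ol v$ follows. Strict convexity of $g^*$ gives the uniqueness in (vi).

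Finally, let $V_k=f(x^{k+1})+g(\tilde z^k)$. The subgradient inequalities associated with \eqref{kkt} and \eqref{inc} give
$$\ip{\ol v}{\tilde z^k-Lx^{k+1}}\leq V_k-v(P)\leq\ip{y^k-v^k}{Lx^{k+1}-L\ol x}+\ip{y^k}{\tilde z^k-Lx^{k+1}},$$
so $V_k\to v(P)$. By the Fenchel--Young equalities for \eqref{inc},
$$-f^*(-L^*v^k)-g^*(y^k)=V_k+\ip{v^k-y^k}{Lx^{k+1}}+\ip{y^k}{Lx^{k+1}-\tilde z^k},$$
and this has the same limit. This proves (vii).
\end{proof}

\begin{theorem}\label{mainsharp}
Fix $\gamma,\beta,\lambda>0$, $\alpha\in[0,1)$ and one of the assumptions (R1), (R2). Let $\alpha_1=\lambda_1=0$, and $\alpha_k=\alpha$, $\lambda_k=\lambda$ for $k\geq2$. Consider the assertion that the conclusions of Theorem \ref{main} hold for all starting points and all instances of Problem \ref{pb} that satisfy the chosen assumption.
\begin{itemize}
\item[(i)] The assertion implies \eqref{S}.
\item[(ii)] The assertion is equivalent to \eqref{S} if $\alpha\leq1/2$, if $\lambda=1$ and $\alpha\leq2/3$, or if $\alpha>0$ and $\lambda<\Lambda(\alpha)$.
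\end{itemize}
\end{theorem}

\begin{proof}
Suppose that \eqref{S} fails, and take $\varphi,\psi$ from Theorem \ref{sharp} and $L=\id$. Under (R1) put $g=\gamma\varphi$ and $f=\gamma\psi$. Under (R2) put $g=(\varphi/\gamma)^*$ and $f=(\psi(-\,\cdot)/\gamma)^*$. The pair $(0,0)$ solves \eqref{kkt}, and $w^2=w^1$ can be chosen freely. By the identifications in the previous proof, $(y^k+\gamma z^k)$ diverges for some starting point, so (iii) or (v) of Theorem \ref{main} fails. This proves (i), and (ii) then follows from Theorem \ref{main}.
\end{proof}

\begin{remark}
For $\lambda=1$ and $1/3<\alpha\leq2/3$, convergence is thus guaranteed exactly when
$$\frac{\sigma}{1+\sigma}>\frac{\big(\sqrt{\alpha(3\alpha+2)}-1\big)^2}{\alpha(1+\alpha)^2}.$$
For $2/3<\alpha<1$ this inequality remains necessary, and $\sigma\geq4$ is sufficient by case (d) of Definition \ref{adm}. For other pairs $(\alpha,\lambda)$, Lemma \ref{cert} offers a test: \eqref{S} is exact whenever \eqref{c1}--\eqref{c3} have a solution $F>0$.
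\end{remark}

\section{Finite sums of convex functions}\label{sec5}

A product space formulation lets us apply Theorem \ref{main} to sums, with each summand handled by its own proximal operator.

\begin{problem}\label{pbsum}
Let $I$ be a nonempty finite set and $f_i\in\Gamma(\HH)$ for $i\in I$. We minimize $\sum_{i\in I}f_i$, assuming that the system
\begin{equation}\label{kktsum}
v_i\in\partial f_i(x)\quad(i\in I),\qquad\sum_{i\in I}v_i=0
\end{equation}
has a solution.
\end{problem}

The next scheme is the second of the two that \cite{bc} proposes for this problem.

\begin{algorithm}\label{algsum}
Choose $y_i^0,y_i^1,z_i^0,z_i^1\in\HH$, $\gamma>0$ and nonnegative sequences $(\alpha_k)$, $(\lambda_k)$. Put $w_i^k=y_i^k+\gamma z_i^k$ for $k=0,1$. For $k\geq1$ and $i\in I$ set
\begin{align*}
x^{k+1}&=\frac1{\gamma|I|}\sum_{j\in I}\big(\gamma z_j^k-y_j^k+\alpha_k(w_j^k-w_j^{k-1})\big),\\
w_i^{k+1}&=w_i^k+\gamma\lambda_k(x^{k+1}-z_i^k)+(1-\lambda_k)\alpha_k(w_i^k-w_i^{k-1}),\\
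\ol z_i^{k+1}&=\gamma^{-1}\alpha_{k+1}(w_i^{k+1}-w_i^k),\\
z_i^{k+1}&=\prox_{f_i/\gamma}\big(\gamma^{-1}w_i^{k+1}+\ol z_i^{k+1}\big)-\ol z_i^{k+1},\qquad y_i^{k+1}=w_i^{k+1}-\gamma z_i^{k+1}.
\end{align*}
\end{algorithm}

\begin{theorem}
In Problem \ref{pbsum} let $\beta\geq0$. Suppose that all $f_i^*$ are $\beta$-strongly convex and $\sigma=\gamma\beta$, or that all $f_i$ are $\beta$-strongly convex and $\sigma=\beta/\gamma$. Run Algorithm \ref{algsum} with parameters admissible for $\sigma$. Then there is a solution $(\ol x,(\ol v_i)_{i\in I})$ of \eqref{kktsum} such that, for all $i\in I$:
\begin{itemize}
\item[(i)] $x^k\rightharpoonup\ol x$, $z_i^k\rightharpoonup\ol x$ and $y_i^k\rightharpoonup\ol v_i$;
\item[(ii)] $(\ol z_i^k)$ and $(x^{k+1}-z_i^k)$ are square summable;
\item[(iii)] $\sum_jf_j(z_j^k+\ol z_j^k)$ and $-\sum_jf_j^*(y_j^k)$ converge to the optimal value;
\item[(iv)] if $\beta>0$, then $(y_i^k-\ol v_i)$ is square summable in the first case, and $(x^k-\ol x)$ in the second.
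\end{itemize}
\end{theorem}

\begin{proof}
Take $\GG=\HH^I$, $f=0$, $Lx=(x)_{i\in I}$ and $g((z_i)_{i\in I})=\sum_if_i(z_i)$. Then $\|Lx\|=|I|^{1/2}\|x\|$, the system \eqref{kkt} becomes \eqref{kktsum}, and Algorithm \ref{alg} becomes Algorithm \ref{algsum}. The function $g$ satisfies (R1) or (R2) with the same $\beta$, and $f^*(-L^*v^k)=0$ by \eqref{inc}. All the statements follow from Theorem \ref{main}.
\end{proof}

\end{document}
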